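\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{dfn}{Definition}
\newtheorem{crule}{Rule}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Sharper Test for Strong Target Control, Exact on Graded Networks and on 3-Connected Undirected Networks with One Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a prescribed set of agents in a network can be controlled for every distance-information preserving state matrix. We give a sufficient graph-theoretic condition that applies to all directed graphs and can be checked in polynomial time. It contains the known conditions based on zero forcing and on distances to leaders. On a family of graphs with $n$ vertices it accepts a single leader, whereas those conditions require $n/4$. The condition is not necessary in general, but we prove that it is necessary and sufficient in two cases: graded (layered) networks with any leader set, and 3-connected undirected networks with one leader. In the second case, 3-connectivity cannot be weakened to 2-connectivity.
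\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a network of dynamical agents, one usually knows which agents interact, but not how strongly. External inputs act on some of the agents, the leaders, and reach the others through these interactions. It is therefore useful to have guarantees of controllability that depend on the interaction graph alone.

Lin \cite{lin} initiated the study of controllability for almost all values of the unknown weights. Mayeda and Yamada \cite{mayeda} considered the strong version, in which all admissible values must work. For networks, the strong version holds exactly when the leaders form a zero forcing set \cite{mzc}.

Such sets can be large, and often only some target agents need to be steered. Gao \emph{et al.} \cite{gao} treated this problem for directed trees with one leader, where the criterion is that the targets have distinct distances from the leader. Strong targeted controllability was studied in \cite{mct}. Van Waarde, Camlibel and Trentelman \cite{wct} then considered the class of distance-information preserving matrices, which includes adjacency and Laplacian matrices. Their main theorem is a sufficient condition that combines zero forcing with distances. They observed that it is not necessary and left an exact characterization open.

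The strongest published condition for this class that we know of comes from work on the dimension of the controllable subspace. The distance bound of \cite{zhang} was sharpened in \cite{pmi} by means of pseudo-monotonically increasing (PMI) sequences, and these were combined with zero forcing in \cite{combined}. Another sufficient condition, based on products of pattern matrices, appears in \cite{shali}. Related but different questions are generic target controllability of undirected networks \cite{li} and controllability of individual nodes in layered networks \cite{park}.

This paper makes three contributions. First, we give a polynomial-time sufficient condition for arbitrary directed graphs that strictly contains the conditions obtained from \cite{wct,pmi,combined,shali}. It has two new features: a force may travel along several shortest paths at once, and a vertex that is far enough from the targets may be treated as a leader. Second, we prove that the condition is necessary for graded graphs, with arbitrary leaders and targets. Third, we prove that it is necessary for 3-connected undirected graphs with one leader, where it reduces to the distinct-distance criterion. This settles the open problem of \cite{wct} for these two classes.

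Section \ref{sec:pre} collects notation and earlier conditions, and Section \ref{sec:prob} formulates the problems. Section \ref{sec:main} contains the results and their proofs. We conclude in Section \ref{sec:con}.

\section{Preliminaries}\label{sec:pre}
Let $G=(V,E)$ be a directed graph with $n$ vertices and no self-loops. We write $N(v)$ for the set of out-neighbours of $v$, and $N[v]=N(v)\cup\{v\}$. A shortest path is called a \emph{geodesic}. The length of a geodesic from $v$ to $u$ is $d(v,u)$, with $d(v,u)=\infty$ if there is no path. Distances from or to a set are the corresponding minima, with $\min\varnothing=\infty$. We say that $v$ has a \emph{unique nearest vertex} in $S\subseteq V$ if $d(v,S)$ is finite and is attained by exactly one element of $S$.

The graph is \emph{undirected} if $(v,u)\in E$ implies $(u,v)\in E$. An undirected graph is \emph{$k$-connected} if $n>k$ and it stays connected whenever fewer than $k$ vertices are deleted.

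\subsection{Distance-information preserving matrices}
The qualitative class $\Q(G)$ consists of the real $n\times n$ matrices $X$ such that, for $u\ne v$, we have $X_{uv}\ne0$ if and only if $(v,u)\in E$. We call $X_{uv}$ the weight of the arc $(v,u)$. The diagonal is arbitrary, and symmetry is not imposed even if $G$ is undirected.

Clearly $(X^i)_{uv}=0$ for $i<d(v,u)$. If $d(v,u)<\infty$, put
\[
\pi(v,u)=(X^{d(v,u)})_{uv}.
\]
This is the sum, over all geodesics from $v$ to $u$, of the products of their weights. In particular $\pi(v,v)=1$.

\begin{dfn}[\cite{wct}]
A matrix $X\in\Q(G)$ is \emph{distance-information preserving} if $\pi(v,u)\neq0$ whenever $d(v,u)<\infty$. These matrices form the class $\Q_d(G)$.
\end{dfn}

\subsection{Zero forcing}
Color a set $C\subseteq V$ black and all other vertices white. A black vertex with exactly one white out-neighbour may \emph{force} that neighbour to become black. The \emph{derived set} $D(C)$ is the black set obtained when no force remains. If $D(C)=V$, then $C$ is a \emph{zero forcing set}.

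\subsection{Targeted controllability}
Fix a leader set $V_L\subseteq V$ and a target set $V_T\subseteq V$, and let $e_v$ denote the unit vector of a vertex $v$. Consider
\[
\dot x=Xx+Uu,\qquad y=Hx,
\]
where $U$ has the columns $e_\ell$, $\ell\in V_L$, and $H$ has the rows $e_t^T$, $t\in V_T$. The triple $(G;V_L;V_T)$ is \emph{targeted controllable with respect to $\Q_d(G)$} if this system is output controllable for all $X\in\Q_d(G)$.

By the usual rank test, output controllability fails for $X$ exactly when there is a nonzero $z\in\R^n$, supported in $V_T$, with
\begin{equation}\label{eq:witness}
z^TX^ie_\ell=0\quad\text{for all } i\ge0 \text{ and } \ell\in V_L .
\end{equation}
We call such a vector a \emph{witness} for $X$.

\subsection{Known sufficient conditions}
Let $V_i$ be the set of targets at distance $i\geq 1$ from $D(V_L)$. Let $G_i$ be the bipartite graph on $D(V_L)\cup V_i$ with an arc from $v\in D(V_L)$ to $t\in V_i$ whenever $d(v,t)=i$. The main theorem of \cite{wct} reads as follows.

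\begin{theorem}[\cite{wct}]\label{thm:old}
If all targets are reachable from $D(V_L)$ and $D(V_L)$ is a zero forcing set of every $G_i$, then $(G;V_L;V_T)$ is targeted controllable with respect to $\Q_d(G)$.
\end{theorem}

The results of \cite{pmi,combined} are stated as dimension bounds for Laplacian dynamics. Applied to a target set, their argument gives the following sufficient condition.

\begin{dfn}
The \emph{PMI condition} holds if, for every nonempty $S\subseteq V_T$, some vertex of $D(V_L)$ has a unique nearest vertex in $S$.
\end{dfn}

By removing such nearest vertices one at a time, one sees that this is the same as asking that the targets can be ordered into a PMI sequence with respect to $D(V_L)$.

\section{Problem statement}\label{sec:prob}
The conditions above stop as soon as every vertex of $D(V_L)$ sees a tie between its nearest remaining targets. Some of these ties reflect a real loss of controllability and others do not. This leads to two problems.

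\begin{problem}\label{p1}
Find an efficiently checkable graph-theoretic condition that implies targeted controllability with respect to $\Q_d(G)$ and is strictly weaker than the PMI condition.
\end{problem}

\begin{problem}\label{p2}
Find classes of networks on which this condition is also necessary.
\end{problem}

\section{Main results}\label{sec:main}
Sections \ref{sec:suff} and \ref{sec:comp} address Problem \ref{p1}. Problem \ref{p2} is treated for graded graphs in Section \ref{sec:graded}, and for 3-connected undirected graphs with one leader in Section \ref{sec:three}.

\subsection{Sufficient condition for targeted controllability}\label{sec:suff}
We replace the two colors of zero forcing by integers. A \emph{clock} is a map $\tau:V\to\{0,1,2,\dots\}\cup\{\infty\}$. The value $\tau(v)$ will count how many initial derivatives of an adjoint trajectory are known to vanish at $v$. The \emph{initial clock} equals $\infty$ on $V_L$, $0$ on $V_T\setminus V_L$, and $1$ elsewhere. For a given clock we write
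\[
B=\{v\mid\tau(v)=\infty\},\qquad Z=\{v\mid\tau(v)=0\}.
\]

A set $R$ is \emph{basic} if $R=V\setminus B$, or if $R$ is the set of vertices reachable in $G-B$ from a single vertex of $G-B$. In both cases $N(r)\subseteq R\cup B$ for all $r\in R$. Let $\delta(R)$ be the largest finite distance $d(b,r)$ with
\[
b\in B,\quad r\in R,\quad N(b)\subseteq R\cup B,\quad d(b,r)=d(B,r),
\]
and let $\delta(R)=0$ if there is no such pair. The \emph{horizon} of $R$ is
\[
h(R)=|R|-\delta(R).
\]
A clock is updated by the following rules.

\begin{crule}[Delay]
If $1\le\tau(v)<\infty$ and $\tau(c)\ge\tau(v)$ for all $c\in N(v)$, increase $\tau(v)$ by one.
\end{crule}

\begin{crule}[Geodesic force]
Let $v\ne u$ be such that $\tau(u)$ and $d(v,u)$ are finite and $\tau(v)>\tau(u)+d(v,u)$. Suppose that
\begin{equation}\label{eq:side}
\tau(c)\ge\tau(u)+d(w,u)
\end{equation}
for every $w\neq u$ on a geodesic from $v$ to $u$ and every $c\in N[w]$ with $d(c,u)\ge d(w,u)$. Then increase $\tau(u)$ by one. We denote this step by $v\to u$.
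\end{crule}

\begin{crule}[Horizon]
If $R$ is basic, $v\in D(B\cup R)$ and $h(R)\le\tau(v)<\infty$, set $\tau(v)=\infty$.
\end{crule}

Starting from the initial clock, apply the rules in any order. A value that reaches $n$ is at once replaced by $\infty$, which Rule 3 permits with $R=V\setminus B$. After at most $n(n+1)$ steps no rule applies, and we call the result a \emph{final clock}. Each step involves only distances, derived sets, and a search over pairs of vertices and at most $n+1$ basic sets. Hence a final clock can be computed in polynomial time. All statements below hold for every final clock.

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $G$ be a directed graph with leader set $V_L$ and target set $V_T$, and let $\tau$ be a final clock. If $\tau(t)\ge1$ for all $t\in V_T$, then $(G;V_L;V_T)$ is targeted controllable with respect to $\Q_d(G)$.
\end{theorem}

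Rule 2 contains both the color-change rule used in \cite{mzc,mct} and the distance argument of \cite{zhang,pmi,wct}. Unlike the latter, it can act on vertices that are not targets. Moving information onto intermediate vertices is also the idea of the graph simplification process of \cite{wtc}, which concerns a different rank problem. Rule 3 rests on the fact that $h(R)$ bounds the number of uncontrollable modes visible in $D(B\cup R)$. We illustrate the rules with two examples and then prove two lemmas.

\begin{example}\label{ex:graded}
Let $V_L=\{1,2,3\}$ and $V_T=\{8,9,10\}$, with arcs
\begin{gather*}
(1,4),\ (1,5),\ (4,6),\ (5,6),\ (2,6),\ (2,7),\\
(6,8),\ (6,9),\ (7,10),\ (3,9),\ (3,10).
\end{gather*}
Here $D(V_L)=V_L$ and each leader has at least two nearest targets, so the PMI condition fails. Rule 1 gives $\tau(4)=\tau(5)=2$. The step $1\to6$, which runs along two geodesics, gives $\tau(6)=2$. The steps $2\to7$, $7\to10$, $3\to9$ and $6\to8$ then make the clock positive on all targets.
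\end{example}

\begin{example}\label{ex:house}
Take the undirected cycle $0,1,2,3,4$ with the chord $\{0,2\}$, and let $V_L=\{0\}$ and $V_T=\{1,2\}$. The PMI condition fails again. Rule 1 gives $\tau(4)=2$. The set $R=\{1,2,3,4\}$ has horizon $4-2=2$, so Rule 3 gives $\tau(4)=\infty$. The steps $4\to3$, $3\to2$ and $0\to1$ now make the clock positive on both targets.
\end{example}

For the two lemmas, fix $X\in\Q_d(G)$ and a solution $\xi$ of $\dot\xi=X^T\xi$, that is,
\begin{equation}\label{eq:adj}
\dot\xi_w=\sum_{c\in N[w]}X_{cw}\,\xi_c\qquad(w\in V).
\end{equation}
Call a clock \emph{valid} if $\xi_v^{(i)}(0)=0$ for all $v$ and all $i<\tau(v)$. Since $\xi$ is analytic, validity implies $\xi_b\equiv0$ for $b\in B$.

\begin{lemma}\label{lem:12}
Rules 1 and 2 preserve validity.
\end{lemma}
\begin{proof}
For Rule 1, put $j=\tau(v)$. Differentiating \eqref{eq:adj} for $w=v$ a total of $j-1$ times gives $\xi_v^{(j)}(0)=0$.

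For Rule 2, put $j=\tau(u)$. We claim that every $w$ on a geodesic from $v$ to $u$ satisfies
\begin{equation}\label{eq:transport}
\xi_w^{(j+d(w,u))}(0)=\pi(w,u)\,\xi_u^{(j)}(0).
\end{equation}
We use induction on $i=d(w,u)$, the case $i=0$ being trivial. For $i\ge1$, equation \eqref{eq:adj} gives
\[
\xi_w^{(j+i)}(0)=\sum_{c\in N[w]}X_{cw}\,\xi_c^{(j+i-1)}(0).
\]
The terms with $d(c,u)\ge i$ vanish by \eqref{eq:side}. Every other $c$ has $d(c,u)=i-1$ and lies on a geodesic from $v$ to $u$. The sum of $X_{cw}\pi(c,u)$ over these $c$ equals $\pi(w,u)$, which proves \eqref{eq:transport}.

For $w=v$ the left side of \eqref{eq:transport} is zero, while $\pi(v,u)\ne0$. Hence $\xi_u^{(j)}(0)=0$.
\end{proof}

\begin{lemma}\label{lem:3}
Rule 3 preserves validity.
\end{lemma}
\begin{proof}
Let $R$ be basic, and let $M$ be the real span of the functions $\xi_r$, $r\in R$. Since $\xi$ vanishes on $B$, we have $\dot\xi_R=X_{RR}^T\xi_R$, where subscripts select subvectors and submatrices. Thus $M$ is invariant under differentiation.

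We first show that $\dim M\le h(R)$. This is clear if $\delta=\delta(R)$ is zero. Otherwise, take a geodesic $b,r_1,\dots,r_\delta$ for a pair that attains $\delta(R)$. Then $d(B,r_i)=i$, so no geodesic from $b$ to $r_i$ returns to $B$. Apart from $b$, every such geodesic therefore lies in $R$.

Because $N(b)\subseteq R\cup B$, we have $0=\dot\xi_b=X_{Rb}^T\xi_R$. Differentiating yields
\[
q_i^T\xi_R\equiv0,\qquad q_i=X_{RR}^{\,i-1}X_{Rb},\qquad i=1,\dots,\delta .
\]
The entry of $q_i$ at $r_i$ is $\pi(b,r_i)\neq0$, and its entries at $r_{i+1},\dots,r_\delta$ are zero. These $\delta$ relations are linearly independent, so $\dim M\le|R|-\delta$.

Next, suppose that $\xi_c\in M$ for all $c\in N[w]$ except possibly one out-neighbour $u$. Then \eqref{eq:adj} and $X_{uw}\ne0$ give $\xi_u\in M$. Consequently $\xi_v\in M$ for all $v\in D(B\cup R)$.

By the Cayley--Hamilton theorem, applied to differentiation on $M$, each such $\xi_v$ satisfies a monic homogeneous linear differential equation of order $\dim M\le h(R)$. If $\tau(v)\ge h(R)$, all its initial data vanish, and so $\xi_v\equiv0$.
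\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $z$ is a witness for some $X\in\Q_d(G)$, and let $\xi$ solve \eqref{eq:adj} with $\xi(0)=z$. The initial clock is valid, by \eqref{eq:witness} and because $z$ is supported in $V_T$. By Lemmas \ref{lem:12} and \ref{lem:3}, the final clock is valid too. It is positive at every vertex, so $z=\xi(0)=0$, a contradiction.
\end{proof}

The condition is not necessary on all graphs. Take leaders $1,2$, targets $3,4$, the arcs $(1,3)$, $(1,4)$, $(2,3)$, $(2,4)$, $(2,5)$, $(5,3)$, and the undirected edges $\{3,6\}$ and $\{4,7\}$. Every basic set has horizon at least two, and the initial clock is already final. However, for a witness, \eqref{eq:adj} at the leaders would make $\xi_4$ and $\xi_5$ constant multiples of $\xi_3$, with $\xi_3(0)\ne0$. As $\xi_5(0)=0$, we would get $\xi_5\equiv0$, and then $\xi_3\equiv0$ by \eqref{eq:adj} at vertex $5$. So no witness exists.

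\subsection{Comparison with earlier conditions}\label{sec:comp}
Since values never decrease, a final clock has $V_L\subseteq B$ and $Z\subseteq V_T$. The hypothesis of Theorem \ref{thm:main} says that $Z=\varnothing$.

\begin{lemma}\label{lem:final}
Every final clock has the following properties.
\begin{enumerate}
\item $\tau(v)\ge d(v,Z)$ for all $v\in V$.
\item $D(B)=B$. In particular, $D(V_L)\subseteq B$.
\item No vertex of $B$ has a unique nearest vertex in $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
As Rule 1 does not apply, each vertex with a finite positive value has an out-neighbour with a smaller value. This gives 1). If $v\in B$ had exactly one out-neighbour $u\notin B$, the step $v\to u$ would apply. This gives 2).

For 3), suppose that $u$ is the unique nearest vertex in $Z$ of some $v\in B$. Let $w$ and $c$ be as in Rule 2. For $t\in Z\setminus\{u\}$ we have
\[
d(c,t)\ge \big(d(v,u)+1\big)-\big(d(v,w)+1\big)=d(w,u).
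\]
Also $d(c,u)\ge d(w,u)$ by the choice of $c$. Hence $\tau(c)\ge d(w,u)$ by 1). Since $\tau(u)=0$, the step $v\to u$ applies, a contradiction.
\end{proof}

The condition of \cite[Theorem 6]{shali} asks that a certain pattern matrix have full row rank for all values of its entries. In the present setting its rows are indexed by targets $t$, and its columns by pairs $(\ell,i)$ with $\ell\in V_L$ and $0\le i<n$. An entry is a fixed zero exactly when $i<d(\ell,t)$. The other entries vary independently, each over either $\R$ or $\R\setminus\{0\}$.

\begin{proposition}\label{prop:contain}
The hypothesis of Theorem \ref{thm:old} and the condition of \cite{shali} each imply the PMI condition. The PMI condition implies the hypothesis of Theorem \ref{thm:main}.
\end{proposition}
\begin{proof}
Let $S\subseteq V_T$ be nonempty, and assume the hypothesis of Theorem \ref{thm:old}. A vertex of $S\cap D(V_L)$ is its own unique nearest vertex in $S$. If there is no such vertex, take the least $i$ with $S\cap V_i\ne\varnothing$. Let $t$ be the first vertex of $S\cap V_i$ that is forced in $G_i$, say by $v$. Then $t$ is the unique nearest vertex of $v$ in $S$.

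Under the condition of \cite{shali}, some column $(\ell,i)$ has exactly one entry in the rows of $S$ that is not a fixed zero. Otherwise these rows could be made to sum to zero. Thus $\ell$ has a unique nearest vertex in $S$.

Finally, the PMI condition gives $Z=\varnothing$ by parts 2) and 3) of Lemma \ref{lem:final}.
\end{proof}

The gain in the number of leaders can be linear in $n$.

\begin{proposition}\label{prop:gap}
For every $q\ge1$ there are a graph with $4q$ vertices and a target set such that Theorem \ref{thm:main} applies with one leader, while every leader set satisfying the PMI condition has at least $q$ elements.
\end{proposition}
\begin{proof}
For $i=1,\dots,q$, take vertices $a_i,b_i,c_i,w_i$ and arcs
\[
(a_i,b_i),\quad(a_i,c_i),\quad(b_i,w_i),\quad(w_i,c_i).
\]
Add the arcs $(w_i,a_{i+1})$ for $i<q$. The targets are all $b_i$ and all $c_i$.

Consider a final clock for $V_L=\{a_1\}$, and let $a_i\in B$. Suppose that $c_i\notin B$. Then $R=\{c_i\}$ is basic, $h(R)\le1\le\tau(w_i)$, and $w_i\in D(B\cup R)$. As Rule 3 does not apply, $w_i\in B$. Part 3) of Lemma \ref{lem:final} now gives $c_i\notin Z$, so Rule 3 applies to $c_i$, a contradiction. Hence $c_i\in B$. By part 2), $B$ also contains $b_i$, $w_i$ and, if $i<q$, $a_{i+1}$. By induction $B=V$.

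Now let $V_L$ be a leader set that misses $F=\{b_i,c_i,w_i\}$ for some $i$. The only arcs that enter $F$ are the two arcs from $a_i$. Therefore $D(V_L)$ misses $F$, and every vertex outside $F$ has the same distance to $b_i$ as to $c_i$. The PMI condition fails for $S=\{b_i,c_i\}$.
\end{proof}

For $q=1$ this is the graph used in \cite{wct} to show that the hypothesis of Theorem \ref{thm:old} is not necessary.

\subsection{Necessity for graded graphs}\label{sec:graded}
A directed graph is \emph{graded} if it has a height function $\eta:V\to\mathbb Z$ with $\eta(c)=\eta(v)-1$ for every arc $(v,c)$. Examples are layered feedforward networks, all orientations of forests, and the graph of Example \ref{ex:graded}. Leaders and targets may lie at any heights.

\begin{theorem}\label{thm:graded}
Let $G$ be graded, let $V_L,V_T\subseteq V$, and let $\tau$ be a final clock. Then $(G;V_L;V_T)$ is targeted controllable with respect to $\Q_d(G)$ if and only if $\tau(t)\ge1$ for all $t\in V_T$.
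\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}. Assume that $Z\ne\varnothing$. We construct an affine space of matrices with a common witness, and then show that it meets $\Q_d(G)$.

Shift $\eta$ so that its maximum over $Z$ is zero. By Lemma \ref{lem:final}, $\tau(v)\ge d(v,Z)\ge\eta(v)$ for all $v$. Call $v$ \emph{tight} if $\tau(v)=\eta(v)$. No leader is tight. Tight vertices of height zero exist and are targets. Since Rule 1 does not apply, every tight vertex of positive height has a tight out-neighbour.

Let $\mathcal A$ be the set of matrices $X$ such that $X_{cv}=0$ for $(v,c)\notin E$ and, for all $v$ with $\eta(v)\ge1$,
\begin{equation}\label{eq:affine}
\sum_{c\in N(v),\ c\text{ tight}}X_{cv}=
\begin{cases}1&\text{if $v$ is tight},\\0&\text{otherwise}.\end{cases}
\end{equation}
This is a nonempty affine space in which the columns vary independently. Let $z^i$ be the indicator vector of the tight vertices of height $i\geq 0$. Then $X^Tz^i=z^{i+1}$ for $X\in\mathcal A$. Hence $z^0$ is nonzero, is supported in $V_T$, and satisfies \eqref{eq:witness} for every $X\in\mathcal A$.

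It remains to prove that no $\pi(v,u)$ with $d(v,u)<\infty$ vanishes identically on $\mathcal A$. The product of these polynomials is then nonzero at some $X\in\mathcal A$. As the arc weights are among them, this $X$ lies in $\Q_d(G)$.

Fix $u$. Write $\pi_w$ for the function $\pi(w,u)$ on $\mathcal A$, with $\pi_w=0$ if $w$ does not reach $u$. In a graded graph every path is a geodesic, so
\begin{equation}\label{eq:rec}
\pi_w=\sum_{c\in N(w)}X_{cw}\,\pi_c\qquad(w\ne u).
\end{equation}
Note that $\pi_c$ depends only on the columns of vertices reachable from $c$. Varying column $w$ subject to \eqref{eq:affine}, we obtain the following fact.

\smallskip\noindent
$(\ast)$ \emph{If $w\ne u$ and $\pi_w$ does not depend on column $w$, then $\pi_c=0$ for all non-tight $c\in N(w)$, and $\pi_c$ is the same function for all tight $c\in N(w)$.}
\smallskip

Suppose that some $v$ reaches $u$ and has $\pi_v=0$, and choose such a $v$ of least height. Then $v\neq u$, and a vertex $c$ of smaller height reaches $u$ if and only if $\pi_c\ne0$. Put $C_0=\{v\}$, and let $C_{i+1}$ be the set of tight out-neighbours of vertices in $C_i$.

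By $(\ast)$, no non-tight out-neighbour of $v$ reaches $u$. Thus $C_1\neq\varnothing$, and all $c\in C_1$ have the same $\pi_c=\varphi\ne0$. The vertex $v$ is not tight, since otherwise \eqref{eq:affine} and \eqref{eq:rec} would give $\pi_v=\varphi$.

Assume that $i\ge1$, that $|C_i|\ge2$, and that $\pi_w=\varphi$ for all $w\in C_i$. The vertices of $C_i$ have equal height and all reach $u$, so $u\notin C_i$. For $w\in C_i$, the function $\pi_w$ equals $\pi_{w'}$ for another $w'\in C_i$, and hence does not depend on column $w$. By $(\ast)$, no non-tight out-neighbour of $w$ reaches $u$, so $w$ has a tight out-neighbour. By $(\ast)$, \eqref{eq:affine} and \eqref{eq:rec}, every tight $c\in N(w)$ has $\pi_c=\varphi$. So $C_{i+1}$ is nonempty and $\pi_c=\varphi$ on $C_{i+1}$.

Since heights decrease, there is a first $m\ge1$ for which $C_m$ is a singleton $\{y\}$. The vertex $y$ reaches $u$. For $i<m$, every vertex of $C_i$ therefore reaches $y$, and none of its non-tight out-neighbours does. In particular, all geodesics from $v$ to $y$ stay in $C_0\cup\dots\cup C_m$.

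We check that the step $v\to y$ applies. Let $w\in C_i$ with $i<m$. As $y$ is tight, $\tau(y)+d(w,y)=\eta(w)$. A vertex $c\in N[w]$ with $d(c,y)\ge d(w,y)$ is either $w$ or a non-tight out-neighbour of $w$. In both cases $\tau(c)\ge\eta(w)$, which is \eqref{eq:side}. Finally, $\tau(v)>\eta(v)=\tau(y)+d(v,y)$ because $v$ is not tight. This contradicts the finality of $\tau$.
\end{proof}

\subsection{Necessity for 3-connected graphs with one leader}\label{sec:three}
Example \ref{ex:house} shows that a single leader can control two targets at the same distance, even in a 2-connected undirected graph. We now prove that this cannot happen in a 3-connected one.

\begin{theorem}\label{thm:three}
Let $G$ be a 3-connected undirected graph, let $V_L=\{\ell\}$ and $V_T\subseteq V$, and let $\tau$ be a final clock. The following are equivalent.
\begin{enumerate}
\item $(G;V_L;V_T)$ is targeted controllable with respect to $\Q_d(G)$.
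\item $\tau(t)\ge1$ for all $t\in V_T$.
\item The distances $d(\ell,t)$, $t\in V_T$, are pairwise distinct.
\end{enumerate}
\end{theorem}

The substance is that 1) implies 3). We build a witness on a small tree and extend it to all of $G$ by the implicit function theorem. This way of adding arcs and vertices is modelled on the use of the strong spectral property in inverse eigenvalue problems \cite{ssp,iepg}. Here each new vertex also brings a new pole that must be cancelled, and for that reason vertices are mostly added in pairs.

Fix distinct targets $t_1,t_2$ at the same distance $k\geq1$ from $\ell$. Throughout, $K$ is a directed subgraph of $G$ that contains $\ell,t_1,t_2$, and in which all vertices are reachable from $\ell$. Let $\theta=(X,z)$ range over the vector space of pairs in which $X$ is indexed by $V(K)$ and supported on the diagonal and the arcs of $K$, and $z$ is supported on $\{t_1,t_2\}$. With $\chi=\det(sI-X)$, define
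\[
\Phi_K(\theta)=\chi\, z^T(sI-X)^{-1}e_\ell
=-\det\begin{pmatrix}sI-X&e_\ell\\ z^T&0\end{pmatrix}.
\]
Let $P_m$ be the space of real polynomials in $s$ of degree less than $m$. Since $z^TX^ie_\ell=0$ for $i<k$, the map $\Phi_K$ takes values in $P_{|V(K)|-k}$.

\begin{dfn}
A \emph{regular solution} on $K$ is a pair $\theta=(X,z)$ with $X\in\Q_d(K)$, $z\ne0$ and $\Phi_K(\theta)=0$, at which the differential of $\Phi_K$ is onto $P_{|V(K)|-k}$.
\end{dfn}

For a regular solution, consider the vectors of rational functions
\[
f=(sI-X)^{-1}e_\ell,\qquad g=(sI-X^T)^{-1}z .
\]
The expansion of $f_v$ at infinity starts with a nonzero multiple of $s^{-1-d_K(\ell,v)}$, where $d_K$ is the distance in $K$. In particular $f_v\neq0$. We call $v$ \emph{active} if $g_v\ne0$. We have $g_\ell=\Phi_K/\chi=0$ and
\begin{equation}\label{eq:g}
(s-X_{vv})\,g_v=z_v+\sum_{c\ne v}X_{cv}\,g_c .
\end{equation}
Regard the determinant above as a polynomial in all entries of $X$. Differentiating the resolvent and using $\Phi_K(\theta)=0$ gives, at a regular solution,
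\begin{equation}\label{eq:der}
\partial\Phi_K/\partial X_{pq}=\chi\,g_p f_q .
\end{equation}

We need four lemmas. The first one adds an arc.

\begin{lemma}\label{lem:arc}
Let $K'$ be obtained from $K$ by adding an arc $(a,b)$ of $G$ between two vertices of $K$.
\begin{enumerate}
\item If $X\in\Q_d(K)$, then every matrix of $\Q(K')$ sufficiently close to $X$ lies in $\Q_d(K')$.
\item Given a regular solution on $K$, there is one on $K'$ in which all active vertices remain active.
\end{enumerate}
\end{lemma}
\begin{proof}
If the distance from $v$ to $u$ is finite and the same in $K$ and $K'$, then $\pi(v,u)$ stays nonzero by continuity. If it is smaller in $K'$, then every geodesic from $v$ to $u$ in $K'$ uses the new arc. The geodesic sum then factors as $\pi_K(v,a)\,X'_{ba}\,\pi_K(b,u)$, where $X'$ is the perturbed matrix and $\pi_K$ denotes its geodesic sums in $K$. All three factors are nonzero. This proves 1).

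For 2), give the new arc a small weight $\eps\ne0$. The maps $\Phi_K$ and $\Phi_{K'}$ have the same codomain and agree at $\eps=0$. The implicit function theorem yields a nearby zero of $\Phi_{K'}$ with surjective differential. Now use 1), and the fact that being active is an open condition.
\end{proof}

The next lemma is the tool for adding vertices.

\begin{lemma}\label{lem:ext}
Let $\Phi(\theta)\in P_m$, $\Psi(\theta,\alpha,\eps)\in P_{m+r}$ and a monic polynomial $Q(\alpha)$ of degree $r$ depend smoothly on their arguments. Write $\Psi=Q\kappa+\rho$ with $\kappa\in P_m$ and $\rho\in P_r$. Suppose that $\Phi$ vanishes at $\theta_0$ and that $\rho(\theta_0,\cdot\,,0)$ vanishes at $\alpha_0$, both with surjective differential. Then, for all small $\eps\ne0$, the map
\[
(\theta,\alpha)\mapsto Q\Phi+\eps\Psi\in P_{m+r}
\]
has a zero with surjective differential, and this zero tends to $(\theta_0,\alpha_0)$ as $\eps\to0$.
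\end{lemma}
\begin{proof}
At $\eps=0$, the map $(\theta,\alpha)\mapsto(\Phi+\eps\kappa,\rho)$ vanishes at $(\theta_0,\alpha_0)$. Its differential there is block triangular and surjective. By the implicit function theorem, a zero with surjective differential persists for small $\eps$. At this zero,
\[
Q\Phi+\eps\Psi=Q(\Phi+\eps\kappa)+\eps\rho
\]
vanishes and has differential $Q\,\mathrm d(\Phi+\eps\kappa)+\eps\,\mathrm d\rho$. For $\eps\ne0$ this is onto $QP_m\oplus P_r=P_{m+r}$.
\end{proof}

\begin{lemma}\label{lem:pair}
Consider a regular solution on $K$. Let $y_1\ne y_2$ be vertices outside $K$ that are adjacent in $G$ to active vertices $p_1$ and $p_2$ respectively, where $p_1=p_2$ is allowed. Form $K'$ by adding $y_i$ and the arcs $(p_i,y_i)$ and $(y_i,p_i)$ for $i=1,2$. Then $K'$ has a regular solution in which $y_1$, $y_2$ and all previously active vertices are active.
\end{lemma}
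\begin{proof}
Let $\Phi=\Phi_K$. Write $\Phi_i$ for its derivative with respect to $X_{p_ip_i}$, and $\Phi_{12}$ for the mixed second derivative. By \eqref{eq:der}, $\Phi_1$ and $\Phi_2$ are nonzero polynomials at the given solution $\theta_0$. Choose $\mu\in\R$ that is a root of neither.

Give $(p_i,y_i)$ the weight $1$ and $(y_i,p_i)$ the weight $\eps\omega_i$. Let the diagonal entries of $y_1$ and $y_2$ be $a$ and $\mu$. Eliminating the new vertices by a Schur complement adds $\eps\omega_1/(s-a)$ to $X_{p_1p_1}$ and $\eps\omega_2/(s-\mu)$ to $X_{p_2p_2}$. A determinant is affine in each row, so $\Phi_{K'}=Q\Phi+\eps\Psi$ with
\begin{align*}
Q&=(s-a)(s-\mu),\\
\Psi&=\omega_1(s-\mu)\Phi_1+\omega_2(s-a)\Phi_2+\eps\,\omega_1\omega_2\Phi_{12}.
\end{align*}
This identity also shows that $\Psi\in P_{|V(K')|-k}$.

Evaluating at $\theta_0$, fix $\omega_2=-\Phi_1(\mu)$, and take $\alpha=(\omega_1,a)$ with $\alpha_0=(\Phi_2(\mu),\mu)$. At $(\theta_0,\alpha_0,0)$, the polynomial $\Psi$ is divisible by $Q=(s-\mu)^2$. So the remainder $\rho$ vanishes, and
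\[
\frac{\partial\rho}{\partial\omega_1}=\Phi_1(\mu)(s-\mu),\qquad
\frac{\partial\rho}{\partial a}\Big|_{s=\mu}=-\omega_2\Phi_2(\mu)\ne0 .
\]
The second identity holds because $Q$ and $\partial Q/\partial a$ both vanish at $s=\mu$. The two derivatives span $P_2$, so Lemma \ref{lem:ext} applies.

For small $\eps\ne0$ the old block of the resulting matrix lies in $\Q_d(K)$. The new vertices are pendant and their arcs have nonzero weights, so the whole matrix lies in $\Q_d(K')$. At $\eps=0$ the old entries of $g$ are unchanged, and hence active vertices remain active for small $\eps$. By \eqref{eq:g}, $y_i$ is then active because $p_i$ is.
\end{proof}

A neighbour of the leader can also be added by itself. This will take care of parity.

\begin{lemma}\label{lem:single}
Consider a regular solution on $K$. Let $y$ be a vertex outside $K$ that is adjacent in $G$ to $\ell$ and to an active vertex $p$. Form $K'$ by adding $y$ and the arcs $(\ell,y)$, $(p,y)$ and $(y,p)$. Then $K'$ has a regular solution in which $y$ and all previously active vertices are active.
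\end{lemma}
\begin{proof}
Give the three arcs the weights $\beta$, $1$ and $\eps$, in this order, and give $y$ the diagonal entry $\mu$. Eliminating $y$ adds $\eps\, e_p(e_p+\beta e_\ell)^T/(s-\mu)$ to $X$. This changes only row $p$, so
\[
\Phi_{K'}=(s-\mu)\Phi_K+\eps\Psi,\qquad
\Psi=\frac{\partial\Phi_K}{\partial X_{pp}}+\beta\frac{\partial\Phi_K}{\partial X_{p\ell}} .
\]
Again $\Psi\in P_{|V(K')|-k}$. At the given solution, \eqref{eq:der} gives $\Psi=\chi g_p(f_p+\beta f_\ell)$.

Let $K''$ be $K'$ without the arc $(y,p)$. In $K''$ the vertex $y$ is a sink, and the geodesic sum from an old vertex $v$ to $y$, when defined, equals $\pi(v,p)$, $\beta\pi(v,\ell)$, or their sum. At $\eps=0$ the matrix therefore lies in $\Q_d(K'')$ for all but finitely many $\beta$.

Since $p$ is active, $p\ne\ell$. Thus $f_p/f_\ell$ is nonzero and vanishes at infinity, so it is not constant. We can therefore choose $\mu\in\R$ such that $\chi(\mu)$, $g_p(\mu)$ and $f_\ell(\mu)$ are nonzero and $\beta_0=-f_p(\mu)/f_\ell(\mu)$ avoids the exceptional values. The remainder $\rho=\Psi(\mu)$ vanishes at $\beta_0$ and has nonzero derivative in $\beta$. Lemma \ref{lem:ext} applies with $\alpha=\beta$ and $Q=s-\mu$.

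By part 1) of Lemma \ref{lem:arc}, applied to $K''$, the resulting matrix lies in $\Q_d(K')$. The claim about active vertices follows as in Lemma \ref{lem:pair}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Statement 3) implies the PMI condition, hence 2) by Proposition \ref{prop:contain}, and 2) implies 1) by Theorem \ref{thm:main}. If 3) fails, take $t_1,t_2$ as above. It suffices to find a regular solution on $G$, since its vector $z$ is a witness.

\emph{The initial solution.} Let $K$ be the union of the directed paths from $\ell$ to $t_1$ and $t_2$ in a shortest-path tree. It consists of a common path $\ell=c_0,c_1,\dots,c_j$, which we call the \emph{stem}, and two disjoint arms with $r=k-j\ge1$ vertices each. Give all arcs the weight $1$. Then
\[
\Phi_K=z_{t_1}\chi_2+z_{t_2}\chi_1,
\]
where $\chi_i$ is the product of $s-X_{vv}$ over the arm that ends in $t_i$. Choose the diagonal entries $1,\dots,r$ on each arm and $0$ on the stem, and let $z=e_{t_1}-e_{t_2}$. Then $\Phi_K=0$. Up to sign, the derivatives with respect to $z_{t_2}$ and the diagonal entries of the first arm are $\chi_1$ and $\chi_1/(s-i)$, $i=1,\dots,r$. They span $P_{r+1}$. As $K$ is a tree, $X\in\Q_d(K)$, so the solution is regular. By \eqref{eq:g}, all vertices of the arms are active.

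We now enlarge $K$ and shorten the stem. Let $A$ be the set of vertices of $K$ outside the current stem $c_0,\dots,c_j$. We maintain a regular solution on $K$ with the following properties:
\begin{itemize}
\item all vertices of $A$ are active, and $t_1,t_2\in A$;
\item for $i<j$, the only arc of $K$ that leaves $c_i$ is $(c_i,c_{i+1})$.
\end{itemize}

\emph{Shortening the stem.} Suppose that some $c_i$ with $i<j$ is adjacent in $G$ to a vertex $p\in A$. Add the arc $(c_i,p)$ by Lemma \ref{lem:arc}, and apply \eqref{eq:g} along the stem to the new solution. From $g_\ell=0$ we get $g_{c_0}=\dots=g_{c_i}=0$. The equation at $c_i$ shows that $g_{c_{i+1}}$ is a nonzero multiple of $g_p\neq0$. The equations at $c_{i+1},\dots,c_{j-1}$ then show that $c_{i+2},\dots,c_j$ are active as well. We may thus replace the stem by $c_0,\dots,c_i$.

\emph{Adding vertices.} Let $Y=V\setminus V(K)$. The leader has degree at least three, and the initial tree contains at most two of its neighbours. Fix a neighbour $y^*$ of $\ell$ outside that tree. We will also maintain that $y^*\in Y$ whenever $|Y|$ is odd.

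Suppose that $Y\ne\varnothing$. First shorten the stem as often as possible. Let $Y_A$ be the set of vertices of $Y$ that are adjacent to $A$. All neighbours of $A$ outside $A$ now lie in $Y_A\cup\{c_j\}$. If $Y_A\ne Y$, this set separates $A$ from $Y\setminus Y_A$. By 3-connectivity,
\begin{equation}\label{eq:sep}
Y_A=Y\quad\text{or}\quad|Y_A|\ge2 .
\end{equation}

If $|Y|$ is odd and $y^*\in Y_A$, add $y^*$ by Lemma \ref{lem:single}. This creates an arc from $c_0$ to the active vertex $y^*$. If $j>0$, the argument for shortening the stem, with $i=0$ and $p=y^*$, shows that $c_1,\dots,c_j$ are active. So we may take $c_0$ alone as the new stem. Afterwards $|Y|$ is even.

Otherwise, either $|Y|$ is even and positive, or $y^*\in Y\setminus Y_A$. In both cases \eqref{eq:sep} gives $|Y_A|\ge2$, and we add two vertices of $Y_A$ by Lemma \ref{lem:pair}, attaching them to $A$. This preserves the parity of $|Y|$, and $y^*$ stays in $Y$ if $|Y|$ is odd.

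All maintained properties hold after either step, so we can continue until $Y=\varnothing$. Finally, we add the remaining arcs of $G$ one at a time by Lemma \ref{lem:arc}. The result is a regular solution on $G$.
\end{proof}

\section{Conclusions}\label{sec:con}
We have given a polynomial-time sufficient condition for targeted controllability with respect to $\Q_d(G)$ on arbitrary directed graphs. It contains the main theorem of \cite{wct} and the PMI condition, and it can reduce the number of leaders needed for a certificate from $n/4$ to one. The condition is exact on graded graphs with any leader set. It is also exact on 3-connected undirected graphs with one leader, where it amounts to distinct target distances. That description fails for 2-connected graphs.

The condition is not necessary in general, and we have not obtained a characterization for all graphs. Moreover, the matrices built in the necessity proofs may be nonsymmetric and may have weights of both signs. Those proofs therefore do not cover the subclasses of symmetric or Laplacian matrices. These subclasses, and highly connected networks with several leaders, are natural subjects for further work.

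\end{document}
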